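\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dD}{\mathbb{D}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\pl}{pl}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\title{On discretizations that preserve and reflect\\ the port-Hamiltonian property}
\author{Claude}
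\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The internal and external Cayley transformations produce a discrete-time port-Hamiltonian (pH) system exactly when they are applied to a continuous-time pH system. We study all holomorphic formulas with this property, for minimal systems with complex coefficients and a fixed number $m$ of ports. The formula need only be defined on a small connected open set containing both pH and non-pH systems, and it may change the order from $n$ to $N$. For $m\geq2$, and for $m=1$, $n\geq 2$, $N<2n$, every such formula is, up to transposition, a lossless frequency substitution followed by the interconnection with a fixed lossless system. For $N=n$ only the Cayley transformations remain, up to transposition, a rotation of the frequency and a constant change of the port variables. The exceptions for $m=1$ do occur.
\end{abstract}

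\section{Introduction}
A linear continuous-time system
\begin{equation}\label{cont}
\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
and a linear discrete-time system
\begin{equation}\label{discr}
x_{j+1}=Ax_j+Bu_j,\qquad y_j=Cx_j+Du_j,
\end{equation}
are both given by coefficients $A\in\dC^{n\times n}$, $B\in\dC^{n\times m}$, $C\in\dC^{m\times n}$, $D\in\dC^{m\times m}$. We call $n$ the order and $m$ the number of ports. In \cite{CGHM}, Cherifi, Gernandt, Hinsen and Mehrmann call \eqref{discr} a scattering port-Hamiltonian (pH) system if
\begin{itemize}
\item[] (d-spH)\quad there is $X=X^H>0$ with
$\left\|\begin{bmatrix}X^{1/2}AX^{-1/2}&X^{1/2}B\\ CX^{-1/2}&D\end{bmatrix}\right\|\leq1$.
\end{itemize}
They treat completely causal descriptor systems by reduction to \eqref{discr}. This definition involves no discretization. The link to \eqref{cont} is made afterwards, through the Tustin discretization, or internal Cayley transformation, followed by the external Cayley transformation, see also \cite{StaW12}.

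Both transformations are invertible, and together they preserve the pH property and also \emph{reflect} it: if the discrete model is pH, then so is the original. Reflection matters in simulation, since a scheme with numerical damping may return a passive model of an active device. We call a formula that preserves and reflects the pH property \emph{faithful}, and we ask which formulas are faithful.

Many structure-preserving schemes are available. In \cite{KotL19} discrete-time pH systems are obtained from collocation, and in \cite{EhrH26} from nonstandard finite differences. Wave digital filters \cite{Fet86} are built from the two Cayley transformations and lossless interconnections. In \cite{AEMN26} it is shown that the internal transformation also transports hypocoercivity, and in \cite{Lew20} the class of discrete-time passive systems is characterized by its closure properties. These works study given transformations, and we are not aware of a result that derives the transformation from the passivity requirement.

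The closest results come from several complex variables. Strictly passive one-ports of order $n$ form a dense subset of one of the $\mu$-synthesis domains of Bharali \cite{Bha15}, whose M\"obius symmetries are used in \cite{GMPP26}. For $n=1$ this domain is the tetrablock. Its automorphisms were found by Young \cite{You08}, and Kosi\'nski \cite{Kos11} proved that it has no other proper holomorphic self-maps. Related rigidity theorems hold for the spectral ball \cite{RanW91} and the hexablock \cite{BSS25}. All of these concern self-maps defined on a whole domain. Local rigidity near a boundary point is known for the ball \cite{Ale74} and for irreducible bounded symmetric domains of higher rank \cite{MokN12}, which covers static systems with $m\geq2$.

In this manuscript the formula is defined on an arbitrarily small set, no rank condition is imposed, and the order $N$ of the image is arbitrary. We work with minimal complex systems and keep $m$ fixed. For $m\geq2$, and for $m=1$, $n\geq2$, $N<2n$, we classify the faithful holomorphic formulas completely. For $m=1$, $n\geq2$, $N\geq2n$ we obtain a necessary form but no converse. The case $n=m=1$ is exceptional. The proof shows that the derivative of a faithful map respects a field of cones, and then integrates this condition. This strategy is due to Ochiai \cite{Och70} and Hwang and Mok \cite{HwaM01}, and the complexification of a real boundary that we use is standard, see \cite{Web77}.

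Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:main} states the classification for maps between discrete-time systems. In Section~\ref{sec:marg} we study the boundary of the set of passive systems. In Section~\ref{sec:struct} we recover the frequency and port transformations from it. Section~\ref{sec:cont} applies the result to discretizations.

\section{Notation and preliminaries}\label{sec:prelim}
We write $\dD$ for the open unit disc, $\dT$ for the unit circle and $\dP$ for the Riemann sphere. The line spanned by a vector $u\neq0$ is $[u]$, and $J=\diag(I_m,-I_m)$.

\subsection{Systems of fixed order}
We use the delay variable $\lambda=1/z$. Let $\Vc_n$ be the set of transfer functions
\[
T(\lambda)=D+\lambda C(I_n-\lambda A)^{-1}B
\]
of minimal systems \eqref{discr} of order $n$. This is a connected complex algebraic manifold of dimension $d=m^2+2mn$, and the map from minimal coefficients to $T$ is a holomorphic submersion \cite{Cla76}. Tangent vectors $\delta T$ at $T$ are rational matrices. Among them are all constant matrices, all $PT$ with constant $P$, and $T'$, $\lambda T'$, $\lambda^2T'$. The last three arise from M\"obius substitutions. If $m=1$ and $T=p/q$ in lowest terms, then the tangent vectors are the functions $r/q^2$ with polynomials $r$ of degree at most $2n$.

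The graph $\gamma_T(\lambda)=\{(u,T(\lambda)u):u\in\dC^m\}$ extends to a holomorphic map from $\dP$ to the Grassmannian $\Gr$ of $m$-dimensional subspaces of $\dC^{2m}$. Let $\pl(Y)$ be the vector of all minors of a matrix $Y$, starting with the empty minor $1$. Then $\pl(T)=\mathbf p/p$, where $\mathbf p$ is a vector of binary forms of degree $n$ without common zero and $p$ is its first entry. The zeros of $p$ are the poles of $T$ with their McMillan multiplicities \cite{MarH78}. We write $\iota(T)$ for the number of poles in $\dD$.

Invertible matrices $\Theta\in\dC^{2m\times2m}$ act on graphs and preserve the degree. We write $\Theta\langle Y\rangle$ for this action. Since it is transitive on $\Gr$, the evaluation $T\mapsto\gamma_T(\lambda)$ is a submersion for every $\lambda\in\dP$.

\subsection{Passivity and lossless couplings}
We call $T$ \emph{passive} if it has no poles in $\overline\dD$ and $\nu(T):=\max_{\lambda\in\dT}\|T(\lambda)\|\leq1$. For minimal systems this is equivalent to (d-spH), see \cite[Sections 3 and 4]{CGHM}. A passive $T$ is \emph{strictly passive} if $\nu(T)<1$ and \emph{marginal} if $\nu(T)=1$. The passive systems form a closed subset of $\Vc_n$. In a neighborhood of this set there are no poles in $\overline\dD$, and $\nu$ is continuous. Scaling $T$ shows that its boundary consists of the marginal systems.

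For $S=\left[\begin{smallmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{smallmatrix}\right]$ with $m\times m$ blocks, put
\[
S\star Y=S_{11}+S_{12}Y(I-S_{22}Y)^{-1}S_{21}.
\]
This is the result of closing the equations $(\wt y,u)=S(\wt u,y)$ by $y=Yu$. If $S_{12}$ and $S_{21}$ are invertible, then these equations can be written as $(\wt u,\wt y)=\Theta(u,y)$, and $S\star Y=\Theta\langle Y\rangle$. This is the Potapov--Ginzburg transformation \cite{AroD08}. It matches the unitary $S$ with invertible off-diagonal blocks bijectively with the $\Theta$ that satisfy $\Theta^HJ\Theta=J$. If $I-S_{22}Y$ is singular, we read $S\star Y$ as a point of $\Gr$.

\begin{definition}
A \emph{lossless coupling} is a rational $2m\times2m$ matrix $S$ without poles in $\overline\dD$ that is unitary on $\dT$ and satisfies $\det S_{12}\det S_{21}\not\equiv0$. Its McMillan degree is denoted by $\deg S$.
\end{definition}

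\begin{lemma}\label{lem:order}
Let $S$ be rational and unitary on $\dT$ with $\det S_{12}\det S_{21}\not\equiv0$. Let $\beta$ be a rational function of degree $k\geq1$ with $|\beta|=1$ on $\dT$. For $T\in\Vc_n$ put $\wt T=S\star(T\circ\beta)$. There are integers $\ell,\iota_S\geq0$ such that the following holds.
\begin{itemize}
\item[\rm(a)] The degree of $\wt T$ is at most $kn+\ell$, with equality outside a proper algebraic subset of $\Vc_n$.
\item[\rm(b)] $\wt T$ is contractive on $\dT$ if and only if $T\circ\beta$ is. If this is the case and $\wt T$ has degree $kn+\ell$, then $\iota(\wt T)=\iota_S+\iota(T\circ\beta)$.
\item[\rm(c)] If $S$ is a lossless coupling, then $\iota_S=0$ and $\ell=\deg S$. If $\iota_S=0$, then $S$ can be replaced by a lossless coupling without changing the map $Y\mapsto S\star Y$.
\end{itemize}
\end{lemma}
\begin{proof}
See Section~\ref{app:order}.
\end{proof}

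\subsection{Results from complex geometry}
Besides the identity theorem and the Hopf lemma, we use the following facts.
\begin{itemize}
\item[(R)] A proper holomorphic map sends an irreducible analytic set onto an irreducible analytic set, whose dimension is the generic rank of the map (Remmert, see \cite{Chi89}).
\item[(M)] A linear bijection of $\dC^{m\times m}$ that maps rank-one matrices to rank-one matrices has the form $H\mapsto PHQ$ or $H\mapsto PH^\top Q$ \cite{MarM59}. We call such maps \emph{standard}.
\item[(O)] Let $m\geq2$. A holomorphic map on a connected open subset of $\dC^{m\times m}$ whose derivative is everywhere standard extends to an automorphism of $\Gr$ \cite{Och70,HwaM01}. Hence it is $Y\mapsto\Theta\langle Y\rangle$ or $Y\mapsto\Theta\langle Y^\top\rangle$.
\item[(H)] On a connected Stein surface, a meromorphic function on the connected complement of a compact set extends meromorphically to the surface \cite{MerP09}.
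\end{itemize}

\section{Faithful maps and their characterization}\label{sec:main}
The Cayley transformations identify continuous-time with discrete-time systems near every passive system. We therefore first compare discrete-time systems with each other.

\begin{definition}
Let $n\geq1$ and $N\geq0$. Let $U\subseteq\Vc_n$ be open and connected, and suppose that it contains a passive and a non-passive system. A holomorphic map $\Phi:U\to\Vc_N$ is called \emph{faithful} if, for all $T\in U$, $T$ is passive if and only if $\Phi(T)$ is passive.
\end{definition}

We write $\wt T=\Phi(T)$ and denote the variable of $\wt T$ by $\zeta$.

\begin{theorem}\label{thm:main}
Let $(n,m)\neq(1,1)$ and let $\Phi:U\to\Vc_N$ be faithful.
\begin{itemize}
\item[\rm(a)] Suppose that $m\geq2$, or that $m=1$ and $N<2n$. Then there are a finite Blaschke product $\beta$ of degree $k\geq1$ and a lossless coupling $S$ with $N=kn+\deg S$ such that
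\begin{equation}\label{form}
\Phi(T)=S\star(T\circ\beta)\ \text{ for all }T\in U\qquad\text{or}\qquad \Phi(T)=S\star(T^\top\circ\beta)\ \text{ for all }T\in U.
\end{equation}
\item[\rm(b)] Suppose that $m=1$. Then $\Phi(T)(\zeta)=\varphi(\zeta,T(\beta(\zeta)))$ for all $T\in U$. Here $\beta$ is rational of degree $k\geq1$ and unimodular on $\dT$. The function $\varphi(\zeta,w)$ is rational of degree $\ell$ in $\zeta$ and $e\geq1$ in $w$, and unimodular on $\dT^2$ where it is defined. Moreover, $N=ken+\ell$.
\item[\rm(c)] Conversely, for all $\beta$ and $S$ as in {\rm(a)}, each formula in \eqref{form} takes values in $\Vc_{kn+\deg S}$ on the complement of a proper algebraic subset of $\Vc_n$, and it is faithful there.
\end{itemize}
\end{theorem}
\begin{proof}
Assertions (a) and (b) are proved in Section~\ref{sec:proof}. For (c), Lemma~\ref{lem:order}(a) and (c) give the degree. Excluding a pole of $\wt T$ at $0$ removes a further algebraic subset, which is proper because it contains no strictly passive system. Since $\beta(\dT)=\dT$, Lemma~\ref{lem:order}(b) shows that $\wt T$ is contractive on $\dT$ exactly when $T$ is, and that in this case $\iota(\wt T)=k\,\iota(T)$. Finally, transposition preserves passivity.
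\end{proof}

The order formula has the following immediate consequence.

\begin{corollary}\label{cor:order}
Let $(n,m)\neq(1,1)$ and let $\Phi:U\to\Vc_N$ be faithful. Then $N\geq n$. If $N<2n$, then $\beta$ in \eqref{form} is an automorphism of $\dD$. If $N=n$, then in addition $S$ is constant.
\end{corollary}

The next examples show that the restrictions in Theorem~\ref{thm:main} are needed.

\begin{example}\label{ex:flip}
Let $n=m=1$. The exchange $(A,B,C,D)\mapsto(D,C,B,A)$ is faithful, as one sees by replacing $X$ with $X^{-1}$ in (d-spH). It is the flip of the tetrablock \cite{You08}. Here $\wt T(0)=A$ is not a function of the value of $T$ at one fixed point, because a change of $A$ can be compensated there by a change of $D$. So neither (a) nor (b) holds.
\end{example}

\begin{example}
For $m=1$ the map $T\mapsto T^2$ is faithful with $N=2n$, and it is not of the form \eqref{form}.
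\end{example}

\begin{example}\label{ex:real}
It is not enough to require the equivalence for real systems. Let $m=1$, $n\geq2$, and $T=p/q$ with real polynomials of degree at most $n$ and $q(0)=1$. For generic $T$, the function $\wt T(\zeta)=\zeta^np(1/\zeta)/q(\zeta)$ has order $n$, the same poles as $T$, and the same modulus on $\dT$. However, $\wt T(0)$ is the coefficient of $\lambda^n$ in $p$, which is not a function of the value of $T$ at one fixed point.
\end{example}

\section{Marginal systems and frequency covectors}\label{sec:marg}
In this section we show that the derivative of a faithful map respects the evaluation of a system at single frequencies. The case $n=m=1$ is allowed here.

A tangent vector $\delta T$ induces, at every $\lambda\in\dP$, a linear map $\gamma_T(\lambda)\to\dC^{2m}/\gamma_T(\lambda)$. Applying it to $\xi\in\gamma_T(\lambda)$ and then applying a row $\omega$ that annihilates $\gamma_T(\lambda)$ defines a \emph{frequency covector} at $T$. It is nonzero if $\xi,\omega\neq0$. If $\lambda\in\dC$ is not a pole, then $\xi=(u,T(\lambda)u)$ and $\omega=(-\eta T(\lambda),\eta)$ for a column $u$ and a row $\eta$, and the covector is
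\[
c[\lambda,u,\eta]:\ \delta T\mapsto\eta\,\delta T(\lambda)\,u .
\]
Let $\Cc_T$ be the cone of all frequency covectors at $T$. The tuples $(T,\lambda,[\xi],[\omega])$ with $T\in U$ form a connected manifold $\Yc$ of dimension $d+2m-1$, which is a bundle over $U$ with compact fibers.

For any covector $c$ at $T$ put $\mu_i(c)=c(\lambda^iT')$, $i=0,1,2$. Then
\begin{equation}\label{mom}
(\mu_0,\mu_1,\mu_2)(c[\lambda,u,\eta])=\eta T'(\lambda)u\cdot(1,\lambda,\lambda^2).
\end{equation}
By continuity, every frequency covector at $\lambda\in\dP$ gives a multiple of $(1,\lambda,\lambda^2)$, which is read as $(0,0,1)$ for $\lambda=\infty$. In particular, $\mu_0\mu_2=\mu_1^2$ on $\Cc_T$. We call $c[\lambda,u,\eta]$ \emph{regular} if $\eta T'(\lambda)u\neq0$. A regular covector determines $\lambda=\mu_1/\mu_0$, and its values on constant $\delta T$ determine the matrix $u\eta$.

\begin{definition}
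A marginal system $T$ is called \emph{simple} if the following conditions hold.
\begin{itemize}
\item[\rm(i)] There is exactly one $\lambda\in\dT$ with $\|T(\lambda)\|=1$, and $1$ is a simple singular value of $T(\lambda)$. Let $u,v$ be unit vectors with $T(\lambda)u=v$.
\item[\rm(ii)] The second derivative of $\theta\mapsto\|T(\lambda e^{i\theta})\|$ at $0$ is negative.
\item[\rm(iii)] The covector $c(T):=c[\lambda,u,v^H]$ is regular.
\end{itemize}
We call $(\lambda,u,v)$ an \emph{active triple} of $T$.
\end{definition}

By the implicit function theorem, $\nu$ is real analytic near a simple $T$, and $d\nu=\re c(T)$ at $T$. So the nearby marginal systems are simple and form a smooth real hypersurface.

\begin{lemma}\label{lem:simple}
Let $U\subseteq\Vc_n$ be open and connected, and suppose that it contains a marginal system.
\begin{itemize}
\item[\rm(a)] $U$ contains a simple system.
\item[\rm(b)] The points of $\Yc$ given by the covectors $c(T)$ of simple $T\in U$ do not lie in a proper analytic subset of $\Yc$.
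\item[\rm(c)] The active triples of simple $T\in U$ cover a nonempty open subset of $\{(\lambda,u,v):|\lambda|=\|u\|=\|v\|=1\}$.
\end{itemize}
\end{lemma}
\begin{proof}
See Section~\ref{app:simple}.
\end{proof}

The domain of a faithful map $\Phi$ is connected, so it contains a marginal system. Let $L_T$ be the dual of the derivative of $\Phi$ at $T$. It maps covectors at $\wt T$ to covectors at $T$.

\begin{proposition}\label{prop:cone}
Let $\Phi:U\to\Vc_N$ be faithful.
\begin{itemize}
\item[\rm(a)] Let $T_0\in U$ be simple. There are $T_j\to T_0$, points $\zeta_j\to\zeta_0$ in $\dT$, and unit vectors $u_j\to\wt u$, $v_j\to\wt v$ such that $\wt T_0(\zeta_0)\wt u=\wt v$ and positive multiples of $L_{T_j}c[\zeta_j,u_j,v_j^H]$ converge to $c(T_0)$.
\item[\rm(b)] $L_T\,\Cc_{\wt T}\subseteq\Cc_T$ for all $T\in U$.
\item[\rm(c)] On some nonempty open set of tuples $(T,\zeta,[\wt u],[\wt\eta])$, the covector $L_Tc[\zeta,\wt u,\wt\eta]=c[\lambda,u,\eta]$ is regular, and $(T,\zeta,[\wt u],[\wt\eta])\mapsto(T,\lambda,[u],[\eta])$ is biholomorphic onto an open set.
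\end{itemize}
\end{proposition}
\begin{proof}
(a) The systems $T_j=(1+1/j)T_0$ are not passive. For large $j$, the system $\wt T_j$ is therefore not passive, but it is close to the passive system $\wt T_0$. Hence $\nu(\wt T_j)>1$. Choose $\zeta_j\in\dT$ and unit vectors with $\wt T_j(\zeta_j)u_j=\nu(\wt T_j)v_j$, and pass to convergent subsequences. In the limit, $\wt T_0(\zeta_0)\wt u=\wt v$.

The holomorphic functions $h_j(T)=v_j^H\wt T(\zeta_j)u_j$ satisfy $\re h_j(T)\leq1<h_j(T_j)$ for passive $T$. Write $\wt T=P_T/p_T$, where $p_T(\zeta)=\det(I-\zeta\wt A)$ comes from a minimal realization. The coefficients of the polynomials $P_T$ and $p_T$ span a finite-dimensional space $\mathcal F$ of holomorphic functions of $T\in U$. Thus
\[
h_j(T)-h_j(T_j)=f_j(T)/p_T(\zeta_j),\qquad f_j\in\mathcal F\setminus\{0\}.
\]
Fix a norm on $\mathcal F$, and note that $p_{T_0}(\zeta_0)\neq0$. After passing to a subsequence, $g_j=(h_j-h_j(T_j))/\|f_j\|$ converges uniformly near $T_0$ to a holomorphic function $g\not\equiv0$. We have $g(T_0)=0$, and $\re g\leq0$ on the passive side of the smooth hypersurface $\nu=1$. The Hopf lemma gives $\re dg=\kappa\re c(T_0)$ at $T_0$ with $\kappa>0$, and so $dg=\kappa\,c(T_0)$. The derivative of $g_j$ at $T_j$ is $L_{T_j}c[\zeta_j,u_j,v_j^H]/\|f_j\|$, which proves (a).

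(b), (c) Let $\wt\Yc$ be the bundle over $U$ that is defined like $\Yc$, but with $\wt T$ in place of $T$. It is also connected and of dimension $d+2m-1$. A point of $\wt\Yc$ gives a frequency covector $\wt c$ at $\wt T$, up to scale. By (a) and Lemma~\ref{lem:simple}(a), $L_T\wt c$ does not vanish identically. Hence $\wt c\mapsto[L_T\wt c]$ is a meromorphic map from $\wt\Yc$ to the projectivized cotangent bundle of $U$. The closure of its graph is irreducible and projects properly to that bundle. By (R), its image $\mathcal W$ is an irreducible analytic set of dimension at most $d+2m-1$.

The image $\Cc$ of $\Yc$ in the same bundle is irreducible and analytic. Its dimension is $d+2m-1$, since regular covectors determine their parameters. By (a), the closed set $\mathcal W$ contains $[c(T_0)]$ for every simple $T_0$. Lemma~\ref{lem:simple}(b) gives $\Cc\subseteq\mathcal W$, and comparing dimensions gives $\Cc=\mathcal W$. This proves (b). It also shows that the meromorphic map has generic rank $d+2m-1$. At a generic point it therefore has full rank and a regular value, and this gives (c).
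\end{proof}

\begin{remark}
If the target systems have $\wt m$ ports, the same proof gives $\Cc\subseteq\mathcal W$ and $\dim\mathcal W\leq d+2\wt m-1$. Hence a faithful map cannot reduce the number of ports, however large $N$ is.
\end{remark}

So far we have only a condition on the derivative of $\Phi$. In the next section we integrate it.

\section{Frequency and port transformations of a faithful map}\label{sec:struct}
Throughout this section $\Phi:U\to\Vc_N$ is faithful and $(n,m)\neq(1,1)$. We write $\delta\wt T$ for the image of $\delta T$ under the derivative of $\Phi$.

\subsection{The frequency transformation}

\begin{proposition}\label{prop:beta}
There is a nonconstant rational function $\beta$, independent of $T$, such that
\begin{equation}\label{point}
\delta\wt T(\zeta)=\Lambda\big(\delta T(\beta(\zeta))\big)\quad\text{for all }\delta T
\end{equation}
holds for $(T,\zeta)$ in a nonempty open set, with standard maps $\Lambda=\Lambda(T,\zeta)$. For all $T\in U$ and $\zeta\in\dP$, the variation of $\gamma_{\wt T}(\zeta)$ vanishes whenever that of $\gamma_T(\beta(\zeta))$ does.
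\end{proposition}
\begin{proof}
We work in the open set of Proposition~\ref{prop:cone}(c) and shrink it when necessary.

\emph{Step 1: a frequency map that may depend on $T$.} For fixed $T,\zeta,\wt u$, the covectors $L_Tc[\zeta,\wt u,\wt\eta]$ form a linear subspace contained in $\Cc_T$. Its image under $(\mu_0,\mu_1,\mu_2)$ is a linear subspace of the cone $\mu_0\mu_2=\mu_1^2$, and so has dimension at most one. Hence $\lambda=\mu_1/\mu_0$ does not depend on $\wt\eta$, and likewise not on $\wt u$. We write $\lambda=\beta_T(\zeta)$. Computing $\mu_1/\mu_0$ with fixed $\wt u,\wt\eta$ shows that $\beta_T$ is a quotient of polynomials in $\zeta$ of bounded degree, with coefficients holomorphic in $T$. After shrinking, $\beta_T$ has constant degree and depends holomorphically on $T$.

By Proposition~\ref{prop:cone}(c), $\beta_T$ is nonconstant, and for fixed $(T,\zeta)$ the pair $([u],[\eta])$ ranges over an open set. An open piece of the rank-one cone spans $\dC^{m\times m}$ and is Zariski dense in that cone. It follows that $\wt u\wt\eta\mapsto u\eta$ extends to a linear bijection that preserves rank one. By (M) and duality, \eqref{point} holds with $\beta_T$ in place of $\beta$.

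\emph{Step 2: an integrability condition.} Fix $\zeta$ and consider the holomorphic functions
\[
b=\beta_T(\zeta),\qquad Y=T(b),\qquad Y_1=T'(b),\qquad\wt Y=\wt T(\zeta)
\]
of $T$. Regularity gives $Y_1\neq0$. Equation \eqref{point} reads
\begin{equation}\label{forms}
d\wt Y=\Lambda\,(dY-Y_1\,db).
\end{equation}
So $\wt Y$ is a submersion, and the tangent space of its fiber through $T$ is $K=\{\delta T:\delta T(b)=0\}$. On this fiber $dY=Y_1\,db$, and exterior differentiation gives $db\wedge dY_1=0$. Since $dY_1(\delta T)=\delta T'(b)+T''(b)\,db(\delta T)$, we obtain the alternative
\begin{equation}\label{alt}
db|_K=0\qquad\text{or}\qquad\delta T'(b)=0\ \text{ for all }\delta T\in K\cap\ker db .
\end{equation}

\emph{Step 3: $db=0$ for $m\geq2$.} The vectors $\delta T=P(T-Y)$ lie in $K$ and have $\delta T'(b)=PY_1$. So $\delta T\mapsto\delta T'(b)$ has rank at least two on $K$, and \eqref{alt} forces $db|_K=0$. Hence $b$ and $Y$ are constant on the fibers. Locally $b=\hat b(\wt Y)$ and $Y=\hat Y(\wt Y)$, and \eqref{forms} becomes
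\[
\Lambda^{-1}(H)=\hat Y'(\wt Y)H-\big(\hat b'(\wt Y)H\big)\,Y_1 .
\]
Differentiate along a direction in the fiber in which $Y_1$ varies. If $\hat b'(\wt Y)\neq0$, then the derivative of $\Lambda^{-1}$ is an operator of rank one. Thus the Lie algebra of the group of standard maps contains an operator $H\mapsto PH+HQ$ of rank one.

This is impossible. Such an operator has the form $H\mapsto f(H)Z$ with a linear functional $f$. For every column $x\neq0$ there is a row $y\neq0$ with $f(xy)=0$, because $m\geq2$. Then $Pxy=-xyQ$, so $x$ is an eigenvector of $P$. Hence $P$ is scalar, and so is $Q$ by the same argument. The rank is therefore $0$ or $m^2$. We conclude that $db=0$.

\emph{Step 4: $db=0$ for $m=1$, $n\geq2$.} The functional $\delta T\mapsto\delta T'(b)$ is nonzero on $K$. In both cases of \eqref{alt}, therefore, $db(\delta T)=0$ whenever $\delta T$ has a double zero at $b$. Fix $T=p/q$ and write $\beta=\beta_T$. Let $\mathcal Lr$ be the variation of $\beta_T$ in the direction $r/q^2$. This is a rational function of $\zeta\in\dP$ that is finite where $\beta$ is finite and is $O(\beta^2)$ at the poles of $\beta$. Subtracting from $r$ its first-order Taylor polynomial at $\beta(\zeta)$ gives
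\[
\mathcal Lr=\rho\cdot r(\beta)+\sigma\cdot r'(\beta),\qquad\rho=\mathcal L1,\quad\sigma=\mathcal L\lambda-\beta\,\mathcal L1 .
\]
This holds on an open set of $\zeta$, and hence identically. Since $2n\geq4$, we may take $r=\lambda^3$ and $r=\lambda^4$. At the poles of $\beta$ we find
\[
\rho\beta+3\sigma=O(1),\qquad\rho\beta+4\sigma=O(1/\beta).
\]
So $\rho\beta$ and $\sigma$ are finite on all of $\dP$, and thus constant. At a zero of $\beta$ we get $\rho\beta=0$, and at a pole we then get $\sigma=0$. Hence $\mathcal L=0$.

In both cases $\beta_T$ does not depend on $T$. The last assertion says that a holomorphic bundle map over the connected manifold $U\times\dP$ vanishes. It holds on an open set by \eqref{point}, and hence everywhere.
\end{proof}

\subsection{The port transformation}

\begin{proposition}\label{prop:port}
If $m\geq2$, there is a polynomial matrix $\Theta$ with $\det\Theta\not\equiv0$ such that, possibly after composing $\Phi$ with transposition of $T$,
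\begin{equation}\label{theta}
\wt T(\zeta)=\Theta(\zeta)\langle T(\beta(\zeta))\rangle\quad\text{for all }T\in U.
\end{equation}
If $m=1$, there is a rational function $\varphi$, nonconstant in $w$, with $\wt T(\zeta)=\varphi(\zeta,T(\beta(\zeta)))$ for all $T\in U$.
\end{proposition}
\begin{proof}
Let $m\geq2$. For $\zeta$ in an open set, \eqref{point} shows that $\wt T(\zeta)$ is locally a function of $T(\beta(\zeta))$ with standard derivative. By (O), this function is an automorphism of $\Gr$. By the identity theorem the resulting formula holds for all $T\in U$. One of the two types in (O) occurs for infinitely many $\zeta$. After transposing $T$ if necessary, it is $Y\mapsto\Theta_\zeta\langle Y\rangle$.

Only scalar matrices leave an open set of points of $\Gr$ invariant. We can therefore choose finitely many $T_i\in U$ such that only scalar matrices leave all $\gamma_{T_i}(\beta(\zeta))$ invariant, first for one $\zeta$ and hence for all but finitely many. The conditions $\Theta\gamma_{T_i}(\beta(\zeta))\subseteq\gamma_{\wt T_i}(\zeta)$ form a linear system for $\Theta$ with coefficients rational in $\zeta$. For infinitely many $\zeta$, its solution space is $\dC\Theta_\zeta$. So it has a nonzero polynomial solution $\Theta(\zeta)$, which is a nonzero multiple of $\Theta_\zeta$ for infinitely many $\zeta$. Then \eqref{theta} holds at these points, and hence identically.

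Let $m=1$ and fix $T_0\in U$. By Proposition~\ref{prop:beta}, $\wt T(\zeta)$ is locally constant along the fibers of the submersion $(\zeta,T)\mapsto(\zeta,T(\beta(\zeta)))$ from $\dP\times U$ to $\dP\times\dP$. This submersion maps $\dP\times\{T_0\}$ bijectively onto the graph of $T_0\circ\beta$. We thus obtain a meromorphic function $\varphi$ on a connected neighborhood of that graph. Since $T_0\circ\beta$ is nonconstant, the graph is an ample curve, and its complement is a Stein surface. By (H), $\varphi$ extends meromorphically to $\dP\times\dP$, so it is rational. It depends on $w$ because $\Lambda\neq0$. The formula extends to all of $U$ by the identity theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) and (b)}\label{sec:proof}
By Lemma~\ref{lem:simple}(c), there are an arc $\mathcal I\subseteq\dT$ and a nonempty open set $\mathcal O$ of pairs of unit vectors such that each $(\lambda_0,u,v)\in\mathcal I\times\mathcal O$ is an active triple of some simple $T_0\in U$. Take $\zeta_j$, $\zeta_0$, $\wt u$, $\wt v$ from Proposition~\ref{prop:cone}(a). By Proposition~\ref{prop:beta}, the covector $L_{T_j}c[\zeta_j,u_j,v_j^H]$ is a linear combination of frequency covectors at $\beta(\zeta_j)$. Since $c(T_0)$ is regular, \eqref{mom} gives in the limit
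\begin{equation}\label{match}
\beta(\zeta_0)=\lambda_0 .
\end{equation}
So $|\beta|=1$ at infinitely many points of $\dT$, and hence on all of $\dT$. For each $\lambda_0$ there are only finitely many candidates for $\zeta_0$. From now on we omit the finitely many $\lambda_0$ for which one of the candidates is a zero of $\det\Theta$ or lies below an indeterminacy point of $\varphi$.

(b) We have $|\varphi(\zeta_0,v/u)|=|\wt T_0(\zeta_0)|=1$. For each $\lambda_0$, some candidate $\zeta_0$ occurs for infinitely many values of $v/u$, and so $|\varphi(\zeta_0,\cdot)|=1$ on $\dT$. This happens for infinitely many $\zeta_0$, which shows that $\varphi$ is unimodular on $\dT^2$. For generic $T$, the graph of $T\circ\beta$ avoids the finitely many indeterminacy points of $\varphi$. Then $\wt T$ has degree $ken+\ell$, and this number must be $N$.

(a) If $m=1$ and $N<2n$, then $e=1$ by (b). So \eqref{theta} holds in all cases of (a). Put $\xi=(u,v)$ and $\wt\xi=(\wt u,\wt v)$. Since $T_0(\lambda_0)$ and $\wt T_0(\zeta_0)$ are contractions, we have $v^HT_0(\lambda_0)=u^H$ and $\wt v^H\wt T_0(\zeta_0)=\wt u^H$. Thus $c(T_0)$ belongs to the pair $(\xi,-\xi^HJ)$, and $\wt c=c[\zeta_0,\wt u,\wt v^H]$ belongs to $(\wt\xi,-\wt\xi^HJ)$. By \eqref{theta} and \eqref{match}, $L_{T_0}\wt c$ is the nonzero frequency covector at $\lambda_0$ that belongs to
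\[
\big(\Theta(\zeta_0)^{-1}\wt\xi,\ -\wt\xi^HJ\Theta(\zeta_0)\big).
\]
By Proposition~\ref{prop:cone}(a), it is a multiple of $c(T_0)$. Comparing both components shows that $\xi$ is an eigenvector of $J\Theta(\zeta_0)^HJ\Theta(\zeta_0)$.

For fixed $\lambda_0$, the positive multiples of the vectors $\xi\in\mathcal O$ form a piece of a real hypersurface in $\dC^{2m}$. Finitely many proper complex subspaces cannot cover it. So the above matrix is scalar for one of the candidates $\zeta_0$. Consequently,
\[
\Theta(\zeta)^HJ\Theta(\zeta)=\kappa(\zeta)J
\]
for infinitely many $\zeta\in\dT$, and hence for all $\zeta\in\dT$. Here $\kappa$ is a nonzero real trigonometric polynomial.

Fix a strictly passive $T\in U$. For $\zeta\in\dT$, the form $J$ is positive on $\gamma_T(\beta(\zeta))$ and nonnegative on $\gamma_{\wt T}(\zeta)$, so $\kappa\geq0$. Write $\kappa=|r|^2$ by the Fej\'er--Riesz theorem, and apply the Potapov--Ginzburg transformation to $\Theta/r$. This gives a rational $S$ as in Lemma~\ref{lem:order} for which \eqref{form} holds. Since $U$ is open, part (a) of that lemma gives $N=kn+\ell$. Part (b), applied to the fixed $T$, gives
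\[
0=\iota(\wt T)=\iota_S+\iota(T\circ\beta).
\]
By part (c) we may take $S$ to be a lossless coupling, and then $\ell=\deg S$.

Finally, $\beta(\dT)\subseteq\dT$ implies that $\beta(\dD)\setminus\overline\dD$ is open and closed in $\dP\setminus\overline\dD$. If it were nonempty, it would contain a pole of $T$, contrary to $\iota(T\circ\beta)=0$. So $|\beta|\leq1$ on $\dD$, and $\beta$ is a finite Blaschke product. \qed

\section{From continuous-time to discrete-time systems}\label{sec:cont}
We now return to formulas in the coefficients. We do not assume that such a formula respects changes of state coordinates, since this will follow from faithfulness. Recall that a minimal system \eqref{cont} is pH if and only if $G(s)=C(sI-A)^{-1}B+D$ is positive real, see \cite[Section 6]{CGHM}.

\begin{corollary}\label{cor:disc}
Let $n\geq1$, and let $m\geq2$, or $m=1$, $n\geq2$ and $N<2n$. Let $W$ be a connected open set of minimal complex systems \eqref{cont} of order $n$ that contains a pH system and a system that is not pH. Let $\Psi$ be a holomorphic map from $W$ to the minimal systems \eqref{discr} of order $N$, and suppose that $\Sigma\in W$ is pH if and only if $\Psi(\Sigma)$ satisfies {\rm(d-spH)}. Then, possibly with $G^\top$ in place of $G$ throughout, the transfer function of $\Psi(\Sigma)$ is
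\begin{equation}\label{disc}
S(1/z)\star\Big[\big(I+G(\psi(z))\big)^{-1}\big(I-G(\psi(z))\big)\Big],\qquad
\psi(z)=ia_0+\sum_{j=1}^k a_j\frac{z-\varepsilon_j}{z+\varepsilon_j}.
\end{equation}
Here $S$ is a lossless coupling, $k\geq1$, $a_0\in\dR$, $a_1,\ldots,a_k>0$, and the $\varepsilon_j\in\dT$ are distinct. These data do not depend on $\Sigma$, and $N=kn+\deg S$.

If $N=n$, then $\Psi$ is, up to transposition and state coordinates, the composition of an internal Cayley transformation, a rotation $z\mapsto z/\varepsilon_1$, the external Cayley transformation, and a constant change of the port variables that preserves the scattering supply rate.
\end{corollary}
\begin{proof}
The set $W$ contains a boundary point of the closed set of pH systems. Near this point we apply the internal Cayley transformation with $\alpha=1$ and then the external one \cite[Sections 5 and 6]{CGHM}. This is a local biholomorphic change of the coefficients. It preserves minimality and produces
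\[
T(\lambda)=(I+G(s))^{-1}(I-G(s)),\qquad s=\frac{1-\lambda}{1+\lambda},
\]
which is passive exactly when $G$ is positive real. The new coefficients can be parametrized locally by pairs $(T,f)$, where $T$ lies in a connected open set $U\subseteq\Vc_n$ and $f$ lies in a ball. Let $\Phi(T,f)\in\Vc_N$ be the transfer function of the image under $\Psi$.

We claim that $\Phi$ does not depend on $f$. Fix a marginal $T_0\in U$, a point $f$ and a direction $w$. For any covector $\omega$ at $T_0$, choose a holomorphic function $\sigma$ with $\sigma(T_0)=0$ and $d\sigma=\omega$ at $T_0$. The map $T\mapsto\Phi(T,f+\sigma(T)w)$ is faithful near $T_0$. Proposition~\ref{prop:cone}(b) gives
\[
L_{T_0}\wt c+\wt c(\partial_w\Phi)\,\omega\in\Cc_{T_0}
\]
for every frequency covector $\wt c$, where $L_{T_0}$ belongs to $\Phi(\cdot,f)$. But $\omega$ is arbitrary, and $\Cc_{T_0}$ lies in the proper quadric $\mu_0\mu_2=\mu_1^2$. Hence $\wt c(\partial_w\Phi)=0$ for all $\wt c$, that is, $\partial_w\Phi=0$ at $(T_0,f)$. The marginal systems in $U$ contain a real hypersurface, so the claim follows from the identity theorem.

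Theorem~\ref{thm:main}(a) now gives \eqref{disc} with $\psi(z)=(1-\beta(1/z))/(1+\beta(1/z))$, first locally and then on all of $W$. This function has degree $k$, has positive real part for $|z|>1$, and is imaginary on $\dT$. Its partial fraction expansion therefore has the stated form. For $N=n$ we have $k=1$ and $S$ is constant. In this case $\psi(\varepsilon_1z)=(\alpha z-\overline\alpha)/(z+1)$ with $\alpha=a_1+ia_0$, which is the substitution made by the internal Cayley transformation.
\end{proof}

\begin{remark}
Let $(n,m)\neq(1,1)$, and consider a holomorphic scheme between minimal complex systems of order $n$, defined on a connected open set. Suppose that it preserves the pH property but is not of the Cayley type just described. By Corollary~\ref{cor:disc}, every neighborhood of every boundary point of the set of pH systems in its domain contains an active system whose discrete model is pH.
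\end{remark}

\begin{remark}
In spite of Example~\ref{ex:real}, the corollary applies to many formulas for real systems. Consider a formula with $N=n$ that is built from $A,B,C,D$ by sums, products, inverses and exponentials with real scalar coefficients. It commutes with replacing each complex entry $a+ib$ by $\left[\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right]$. This replacement turns $\Sigma$ into a system that is unitarily equivalent to $\Sigma\oplus\overline\Sigma$, and the latter is pH exactly when $\Sigma$ is. So if the formula is faithful on real systems of order $2n$ with $2m$ ports, then it is faithful on complex systems of order $n$ with $m$ ports.
\end{remark}

\section{Conclusion}
We have studied holomorphic maps between minimal complex systems that preserve and reflect the pH property and keep the number of ports. Except for $n=m=1$, such a map cannot lower the order, and if it keeps the order it consists of Cayley transformations and the elementary symmetries listed in Corollary~\ref{cor:disc}. For $m\geq2$, additional states can be used only for a lossless frequency substitution and a fixed lossless coupling. The same holds for $m=1$, $n\geq2$ and $N<2n$. We have not determined which pairs $(\beta,\varphi)$ in Theorem~\ref{thm:main}(b) are faithful when $N\geq2n$, and we have not treated maps that add ports.

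\section*{Glossary}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Symbol & Meaning & Reference\\ \hline
d-spH & discrete-time scattering pH system & Section 1\\
$\Vc_n$ & transfer functions of minimal systems of order $n$ & Section~\ref{sec:prelim}\\
$\nu(T)$, $\iota(T)$ & maximal gain on $\dT$, number of poles in $\dD$ & Section~\ref{sec:prelim}\\
$S\star Y$, $\Theta\langle Y\rangle$ & interconnection in scattering form and in chain form & Section~\ref{sec:prelim}\\
$\Cc_T$ & cone of frequency covectors & Section~\ref{sec:marg}\\
$L_T$ & dual of the derivative of a faithful map & Section~\ref{sec:marg}\\ \hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}\small
\bibitem{Ale74} H.~Alexander. Holomorphic mappings from the ball and polydisc. \emph{Math. Ann.} 209, 1974.
\bibitem{AEMN26} A.~Arnold, S.~Egger, V.~Mehrmann, E.~A.~Nigsch. Connection of hypocoercivity and hypocontractivity via the Cayley transform. arXiv:2601.09656.
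\bibitem{AroD08} D.~Z.~Arov, H.~Dym. \emph{$J$-Contractive Matrix Valued Functions and Related Topics}. Cambridge University Press, 2008.
\bibitem{Bha15} G.~Bharali. A family of domains associated with $\mu$-synthesis. arXiv:1407.2869.
\bibitem{BSS25} E.~Bi, Z.~Shaaban, G.~Su. Rigidity of proper holomorphic self-mappings of the hexablock. arXiv:2507.16176.
\bibitem{CGHM} K.~Cherifi, H.~Gernandt, D.~Hinsen, V.~Mehrmann. On discrete-time dissipative port-Hamiltonian (descriptor) systems. arXiv:2301.06731.
\bibitem{Chi89} E.~M.~Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.
\bibitem{Cla76} J.~M.~C.~Clark. The consistent selection of local coordinates in linear system identification. \emph{Proc. Joint Automatic Control Conference}, 1976.
\bibitem{EhrH26} M.~Ehrhardt, M.~T.~Hoang. Structure-preserving nonstandard finite difference methods for port-Hamiltonian systems. arXiv:2611.38472.
\bibitem{Fet86} A.~Fettweis. Wave digital filters: theory and practice. \emph{Proc. IEEE} 74, 1986.
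\bibitem{GMPP26} A.~Gupta, S.~Mandal, A.~Pal, B.~Paul. Function theory, Toeplitz operators and invariant geometry of domains associated with $\mu$-synthesis. arXiv:2612.00109.
\bibitem{HwaM01} J.-M.~Hwang, N.~Mok. Cartan--Fubini type extension of holomorphic maps for Fano manifolds of Picard number 1. \emph{J. Math. Pures Appl.} 80, 2001.
\bibitem{Kos11} \L.~Kosi\'nski. Geometry of quasi-circular domains and applications to tetrablock. \emph{Proc. Amer. Math. Soc.} 139, 2011.
\bibitem{KotL19} P.~Kotyczka, L.~Lef\`evre. Discrete-time port-Hamiltonian systems: a definition based on symplectic integration. \emph{Systems Control Lett.} 133, 2019.
\bibitem{Lew20} I.~Lewkowicz. Passive linear discrete-time systems: characterization through structure. arXiv:2002.06632.
\bibitem{MarM59} M.~Marcus, B.~N.~Moyls. Transformations on tensor product spaces. \emph{Pacific J. Math.} 9, 1959.
\bibitem{MarH78} C.~Martin, R.~Hermann. Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants. \emph{SIAM J. Control Optim.} 16, 1978.
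\bibitem{MerP09} J.~Merker, E.~Porten. The Hartogs extension theorem on $(n-1)$-complete complex spaces. \emph{J. Reine Angew. Math.} 637, 2009.
\bibitem{MokN12} N.~Mok, S.-C.~Ng. Germs of measure-preserving holomorphic maps from bounded symmetric domains to their Cartesian products. \emph{J. Reine Angew. Math.} 669, 2012.
\bibitem{Och70} T.~Ochiai. Geometry associated with semisimple flat homogeneous spaces. \emph{Trans. Amer. Math. Soc.} 152, 1970.
\bibitem{RanW91} T.~J.~Ransford, M.~C.~White. Holomorphic self-maps of the spectral unit ball. \emph{Bull. London Math. Soc.} 23, 1991.
\bibitem{StaW12} O.~J.~Staffans, G.~Weiss. A physically motivated class of scattering passive linear systems. \emph{SIAM J. Control Optim.} 50, 2012.
\bibitem{Web77} S.~M.~Webster. On the mapping problem for algebraic real hypersurfaces. \emph{Invent. Math.} 43, 1977.
\bibitem{You08} N.~J.~Young. The automorphism group of the tetrablock. \emph{J. London Math. Soc.} 77, 2008.
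\end{thebibliography}

\appendix
\section{Proofs from Sections~\ref{sec:prelim} and~\ref{sec:marg}}

\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}
Schur complements and the Cauchy--Binet formula give
\[
\det(I-S_{22}Y)\,\pl(S\star Y)=M(S)\pl(Y).
\]
Up to sign, the entries of the square matrix $M(S)$ are the minors of $S$ that use equally many rows and columns from the first block. Its first entry is $1$. The vectors $\pl(Y)$, with $Y$ in any open set, span the whole space. Hence $M(S)$ is invertible wherever $S_{12}$ and $S_{21}$ are invertible.

Write $M(S)=M_0/a$, where the entries of $M_0$ are binary forms of a common degree $\ell$ without common zero and $a$ is the first entry. Let $\iota_S$ be the number of zeros of $a$ in $\dD$. Similarly, write $\pl(T\circ\beta)=\mathbf p/p$ with forms of degree $kn$.

(a) The graph of $\wt T$ is represented by the vector $M_0\mathbf p$ of forms of degree $kn+\ell$. These forms can have a common zero only at one of the finitely many points where $M_0$ is singular. At such a point $\zeta$ we have $M_0(\zeta)\neq0$, and $\gamma_T(\beta(\zeta))$ ranges over an open subset of $\Gr$. So $M_0(\zeta)\mathbf p(\zeta)\neq0$ outside a proper algebraic subset of $\Vc_n$.

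(b) At all but finitely many points of $\dT$, the matrix $\Theta$ associated with $S$ preserves $J$. This gives the first assertion. For the second, the first entry of $M_0\mathbf p$ is
\[
a\,p\,\det\big(I-S_{22}\,(T\circ\beta)\big).
\]
Since $M_0\mathbf p$ has no common zero, the zeros of this entry are the poles of $\wt T$. In particular, none lies on $\dT$. Neither $a$ nor $p$ vanishes on $\dT$. Moreover, $\|S_{22}\,(T\circ\beta)\|\leq1$ on $\dT$, so $\det(I-sS_{22}\,(T\circ\beta))\neq0$ on $\dT$ for all $0\leq s\leq1$. The determinant therefore has winding number zero, and the argument principle gives the formula.

(c) If $S$ is a lossless coupling, then its minors have no poles in $\overline\dD$, and so $\iota_S=0$. The entries of $M(S)$ are minors of $S$, which gives $\ell\leq\deg S$. One of them is $\pm\det S$, a Blaschke product of degree $\deg S$. Thus $\ell=\deg S$.

Conversely, let $\iota_S=0$. The entries of $S_{11}$ and $S_{22}$ occur in $M(S)$, and so do the minors $(S_{11})_{ij}(S_{22})_{hl}-(S_{12})_{il}(S_{21})_{hj}$. Hence $S_{11}$, $S_{22}$ and all products $(S_{12})_{il}(S_{21})_{hj}$ have no poles in $\dD$. Choose a quotient $r$ of finite Blaschke products such that the matrix $rS_{21}$ is finite and nonzero at every point of $\dD$. Then $S_{12}/r$ has no poles in $\dD$. Replacing $S_{21}$ by $rS_{21}$ and $S_{12}$ by $S_{12}/r$ gives the required coupling. \qed

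\subsection{Proof of Lemma~\ref{lem:simple}}\label{app:simple}
(a) Since $B\neq0$, the pair $(D^HD,B)$ is observable for a dense set of matrices $D$. For these, no eigenvector of $D^HD$ lies in $\ker B$. We perturb $D$ in a marginal system of $U$ and then divide by $\nu$. This gives a marginal $T\in U$ with that property.

Choose $\lambda_0\in\dT$ and unit vectors with $T(\lambda_0)u=v$, and put $f=v^HTu$. If $f$ were constant, then $Tu\equiv v$ and $v^HT\equiv u^H$. This would give $D^HDu=u$ and, by observability of the realization, $Bu=0$, a contradiction. So $|f|<1$ on $\dD$, and the Hopf lemma gives $f'(\lambda_0)\neq0$. For small $\varepsilon>0$ consider
\[
T_\varepsilon(\lambda)=(1-\varepsilon)T(\lambda_\varepsilon)+\varepsilon vu^H,\qquad\lambda_\varepsilon=(1-\varepsilon)\lambda+\varepsilon\lambda_0 .
\]
Then $T_\varepsilon\in U$, $T_\varepsilon(\lambda_0)u=v$ and $v^HT_\varepsilon'(\lambda_0)u\neq0$. For a contraction $Y$ and a unit vector $x=au+x_\perp$ with $x_\perp\perp u$, we have
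\[
\|(1-\varepsilon)Yx+\varepsilon av\|^2\leq1-\varepsilon\|x_\perp\|^2-\varepsilon(1-\varepsilon)\|Yx-av\|^2 .
\]
Thus $T_\varepsilon$ is marginal, and $1$ is a simple singular value of $T_\varepsilon(\lambda_0)$. Using $1-|a|\leq\|x_\perp\|$, we also get $\|Yu-v\|\leq\|Yx-av\|+3\|x_\perp\|$. Together these estimates give
\[
\|T_\varepsilon(\lambda)\|^2\leq1-\tfrac1{10}\,\varepsilon(1-\varepsilon)\,|f(\lambda_\varepsilon)-1|^2,\qquad\lambda\in\dT .
\]
For $\lambda\in\dT\setminus\{\lambda_0\}$ we have $\lambda_\varepsilon\in\dD$, and so $f(\lambda_\varepsilon)\neq1$. At $\lambda_0$, the function $f(\lambda_\varepsilon)-1$ has a simple zero. Hence $T_\varepsilon$ is simple.

(b), (c) Let $T_0\in U$ be simple with active triple $(\lambda_0,u_0,v_0)$. Near $(T_0,\lambda_0,u_0,v_0^H)$ consider the holomorphic map
\[
\Xi(T,\lambda,u,\eta)=(\lambda,u,\eta,y,\chi,t),\qquad y=T(\lambda)u,\quad\chi=\eta T(\lambda),\quad t=\lambda\,\eta T'(\lambda)u,
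\]
into the smooth hypersurface $\mathcal Q=\{\eta y=\chi u\}$. It is a submersion. Indeed, $\lambda$, $u$ and $\eta$ are free. Constant $\delta T$ produce all variations $(\delta y,\delta\chi)$ with $\eta\,\delta y=\delta\chi\,u$. The tangent vector $s\mapsto(s-\lambda)T'(s)$ leaves $y$ and $\chi$ fixed and gives $\delta t=t\neq0$.

The antiholomorphic involution $(\lambda,u,\eta,y,\chi,t)\mapsto(1/\overline\lambda,\chi^H,y^H,\eta^H,u^H,\overline t)$ preserves $\mathcal Q$. Its fixed set
\[
\mathcal Q_\dR=\{|\lambda|=1,\ \eta=y^H,\ \chi=u^H,\ t\in\dR\}\cap\mathcal Q
\]
is therefore a totally real submanifold of maximal dimension. It contains the image of the base point.

Let $(T,\lambda,u,\eta)\in\Xi^{-1}(\mathcal Q_\dR)$ be close to the base point. Then $T(\lambda)^HT(\lambda)u=u$. The other singular values stay away from $1$, so $\|T(\lambda)\|=1$. The condition $t\in\dR$ says that $\lambda$ is a critical point of $\|T\|$ on $\dT$. The maximum of $\|T_0\|$ on $\dT$ is unique and nondegenerate, so the only critical point of $\|T\|$ near $\lambda_0$ is the global maximizer. Thus $T$ is simple, with active triple $(\lambda,u/\|u\|,y/\|u\|)$.

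Locally, $\Xi^{-1}(\mathcal Q_\dR)$ is the product of $\mathcal Q_\dR$ and a complex fiber. A holomorphic function that vanishes on it therefore vanishes identically. Since $\Yc$ is connected, this proves (b). Finally, $\Xi$ maps this set onto an open subset of $\mathcal Q_\dR$, which proves (c). \qed

\end{document}
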